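\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\proof}{\par\noindent{\bf Proof\/: }}
\newcommand{\QED}{\quad$\blacksquare$\par\medskip}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\So}{S^{\circ}}
\newcommand{\ip}[2]{\langle #1 , #2 \rangle}
\newcommand{\step}{\rightsquigarrow}
\newcommand{\NI}{\mathrel{|\!\!\sim}}

\title{Rigidity of Quantum Consequence Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
A state of a Hilbert space defines a nonmonotonic consequence operation on
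its closed subspaces. The operation records certainties and no probabilities.
We ask in which other ways it can be presented in a Hilbert space. The language
is that of all closed subspaces of a complex space of dimension at least three.
A presentation that remains sound after one measurement is shown to agree, for
up to two measurements, with a direct sum of tensor powers of the given
presentation and its complex conjugate, the orders zero and infinity being
allowed. If it remains sound after two measurements, it is unitarily equivalent
to such a sum on the subspace generated by its state. No continuity, additivity
or preservation of lattice operations is assumed. Soundness before any
measurement is not enough, and the results fail in dimension two. We also show
that, from dimension three on, no conservative extension that preserves
inconsistency and is itself presented in a Hilbert space has a proper negation
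or a proper disjunction. In dimension two there is one that has both.
\end{abstract}

\section{Introduction}
Engesser and Gabbay~\cite{EG} attached a consequence relation to each state of a
quantum system: $b$ follows from $a$ if $b$ is certain once $a$ has been measured
and found true. Lehmann~\cite{L} studied these relations without connectives,
showed that they satisfy the Loop property of~\cite{KLM}, and asked which
operations can be presented in a Hilbert space. He also showed that a proper
negation can always be added to them, but doubted that the negation of a closed
subspace could again be a closed subspace.

To settle such a doubt it is not enough to inspect the given space, since the
same logic may have another presentation with more room for connectives. This
leads to a question of uniqueness. {\em In how many ways can the logic of a
Hilbert space be presented, and what does it remember of the probabilities?}

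Some freedom is unavoidable. Take $N$ copies of the system and declare $a$ true
if it is found true of every copy. All certainties are unchanged, but each
probability $p$ becomes $p^{N}$. Some of the copies may be complex conjugated,
and $N$ may be random. Our main result is that, for the language of all closed
subspaces of a complex space of dimension at least three, this accounts for all
the probabilities one can obtain, provided the presentation is still sound after
one measurement (Theorem~\ref{the:rep}). Soundness after a second measurement
determines the projections themselves, on the subspace generated by the state
(Theorem~\ref{the:unitary}). The first lemmas of the proof need no assumption on
measurements, and we use them to confirm Lehmann's doubt for all extensions that
preserve inconsistency (Theorem~\ref{the:conn}).

\subsection{Remarks on the scope}
Both the given system and the presenting one are quantum systems, and squared
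norms are read as probabilities in both. We therefore do not derive the Born rule
from logic alone. We determine how much the numbers can change while the
certainties stay fixed. The proofs use the full language of subspaces, and
nothing is claimed for finite fragments or for real spaces.

\section{Presentations}
\subsection{Definition}
Hilbert spaces are complex and need not be separable. Inner products are linear
in the second argument, and $[x,y,\ldots]$ is the span of $x,y,\ldots$ Fix a
Hilbert space $\cH$ and a unit vector $h$. Let $\cL$ be the set of all closed
subspaces of $\cH$, and $P_a$ the orthogonal projection on $a$. For
$A\subseteq\cL$ let $A^*$ be the intersection of $A$, with $\emptyset^*=\cH$.
As in~\cite{L}, a vector $x$ defines the operation
\[
\cC_x(A)=\{b\in\cL\mid P_{A^*}x\in b\}.
\]
An {\em interpretation} is an arbitrary map $\varphi$ from $\cL$ to the closed
subspaces of a Hilbert space $\cK$. Let $Q_a$ be the projection on $\varphi(a)$
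and $Q_A$ the projection on $\bigcap_{a\in A}\varphi(a)$. A vector $k\in\cK$
defines
\begin{equation}\label{eq:def}
\cC^{\varphi}_k(A)=\{b\mid Q_Ak\in\varphi(b)\}.
\end{equation}

\begin{definition}
The vector $k$ {\em presents} $\cC_x$ iff $\cC^{\varphi}_k=\cC_x$. It is
{\em sound for} $x$ iff $\cC_x(A)\subseteq\cC^{\varphi}_k(A)$ for all $A$ with at
most one element. The pair $(\varphi,k)$ is {\em $j$-stable} iff
$Q_{a_i}\cdots Q_{a_1}k$ is sound for $P_{a_i}\cdots P_{a_1}h$ whenever
$0\le i\le j$ and $a_1,\ldots,a_i\in\cL$.
\end{definition}
Thus $1$-stability says exactly that $k\in\varphi(\cH)$ and
\[
{\bf Stability}\qquad P_bP_ah\in c\ \Rightarrow\ Q_bQ_ak\in\varphi(c).
\]
It holds, in particular, if $k$ presents $\cC_h$ and each $Q_ak$ presents
$\cC_{P_ah}$.

\subsection{Fock interpretations}
A {\em system of weights} $w$ consists of nonnegative numbers $w_{mn}$, for
integers $m,n\ge0$, and $w_\infty$, with total sum $1$. It is {\em nontrivial} iff
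some $w_{mn}$ with $m+n>0$ is positive. Let $\delta(1)=1$ and $\delta(\lambda)=0$
for $\lambda\ne1$, and put
\[
F_w(\lambda)=w_\infty\delta(\lambda)+\sum_{m,n}w_{mn}\lambda^m\bar\lambda^n
\qquad(|\lambda|\le1).
\]
Let $\epsilon(a)$ be $\bC$ if $h\in a$ and $\{0\}$ otherwise. With a bar denoting
the conjugate space or vector, put
\[
\Gamma(a)=\epsilon(a)\oplus\bigoplus_{m,n}a^{\otimes m}\otimes\bar a^{\otimes n},
\]
\[
\widehat x=\sqrt{w_\infty}\,\delta(\ip hx)\oplus
\bigoplus_{m,n}\sqrt{w_{mn}}\;x^{\otimes m}\otimes\bar x^{\otimes n}.
\]
Then $\Gamma$ is an interpretation in $\Gamma(\cH)$, which we call the {\em Fock
interpretation}. The first summand plays the part of infinitely many copies: it
accepts $a$ only if $a$ is certain. We use $\widehat x$ only for $x=h$ or
$\|x\|<1$. This set of vectors is closed under projections, and on it
\begin{equation}\label{eq:fock}
P_{\Gamma(a)}\widehat x=\widehat{P_ax},\qquad
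\ip{\widehat x}{\widehat y}=F_w(\ip xy).
\end{equation}

\subsection{Soundness}
\begin{theorem}\label{the:sound}
For every system of weights, $(\Gamma,\widehat h)$ is $j$-stable for all $j$. If
the system is nontrivial, each $\widehat x$ presents $\cC_x$.
\end{theorem}
\proof
A tensor lies in $a^{\otimes m}\otimes\bar a^{\otimes n}$ iff it is fixed by the
projection on $a$ (or $\bar a$) in each factor separately. Hence
$\bigcap_{a\in A}\Gamma(a)=\Gamma(A^*)$, and the projection of $\widehat x$ on
this space is $\widehat y$, where $y=P_{A^*}x$. By~(\ref{eq:fock}),
$\widehat y\in\Gamma(b)$ iff $F_w(\|P_by\|^2)=F_w(\|y\|^2)$. This holds if
$y\in b$. For nontrivial $w$ it holds only then, because $F_w$ is strictly
increasing on $[0,1]$.
\QED

\subsection{Properties of sound vectors}\label{sec:static}
From now on $\dim\cH\ge3$, except in Examples~\ref{ex:two}
and~\ref{ex:twoconn}. The set of all projections of a vector $x$ is
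\[
S(x)=\{z\mid z\perp x-z\}=\{z\mid\ip zx=\|z\|^2\}.
\]
It has at most one nonzero point on each line through $0$. For $z,z'\in S(x)$,
write $z\step z'$ ({\em in} $S(x)$) iff $z'\perp x-z$, or equivalently
$z'\in S(z)$. This is the relation $\le$ of~\cite[Definition 10]{L} between the
theories $\{b\mid z\in b\}$ and $\{b\mid z'\in b\}$ of $\cC_x$.

Given an interpretation, let $K_z=\bigcap_{b\ni z}\varphi(b)$, and let $R_z$ be
the projection on $K_z$. Both depend only on $[z]$, and $K_0\subseteq K_z$.

\begin{lemma}\label{le:basic}
Let $k$ be sound for $x$. If $z=P_ax$, then $Q_ak=R_zk$. If $z\step z'$ in $S(x)$,
then $R_{z'}R_zk=R_{z'}k$, and therefore
\begin{equation}\label{eq:pyth}
\|R_zk-R_{z'}k\|^2=\|R_zk\|^2-\|R_{z'}k\|^2 .
\end{equation}
\end{lemma}
\proof
Soundness gives $Q_ak\in K_z\subseteq\varphi(a)$, hence the first claim. For the
second take $a=[x-z]^\perp$. Then $P_ax=z$ and $K_{z'}\subseteq\varphi(a)$, so
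$R_{z'}k=R_{z'}Q_ak=R_{z'}R_zk$.
\QED

The map $\alpha\mapsto\bar\alpha-|\alpha|^2$ of $\bC$ vanishes at $1$ and is a
local diffeomorphism there. For small $\varepsilon\in\bC$ we denote by
$\alpha(\varepsilon)$ the solution near $1$ of
$\bar\alpha-|\alpha|^2=\varepsilon$.

\begin{lemma}\label{le:geom}
Let $z,z'$ be nonzero points of $S(x)$.
\begin{enumerate}
\item If $0<s<\|z\|^2$, there is $y$ with $z\step y$ and $\|y\|^2=s$.
\item If $\|z'\|<\|z\|$, a finite chain of arrows leads from $z$ to $z'$.
\item If $x\ne z\step z'\ne z$, then two arrows lead to $z'$ from every point of
$S(x)$ close enough to $z$.
\end{enumerate}
\end{lemma}
\proof
We may assume $\|x\|=1$. The map $p\mapsto(x+p)/(1+\|p\|^2)$ is a homeomorphism
of $[x]^\perp$ onto $S(x)\setminus\{0\}$. The image of $p$ has squared norm
$1/(1+\|p\|^2)$, and $p\step p'$ iff $p'-p\perp p$. We work in these coordinates.
Claim~1 holds because $\dim[x]^\perp\ge2$.

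For claim~2 let $0<\|p\|<\|p'\|$, the case $p=0$ being trivial. Since $[x]^\perp$
has real dimension at least four, some vector of intermediate norm has real inner
products with both $p$ and $p'$. We may therefore assume that $p$ and $p'$ lie in
a real Euclidean plane. There, an arrow that turns by an angle $\theta$
multiplies the norm by $1/\cos\theta$. Turn from the direction of $p$ to that of
$p'$ in $N$ equal steps. The total factor tends to $1$ as $N$ grows, and two more
steps, by opposite angles, adjust the norm.

For claim~3 let $\tilde p$ be close to $p\ne0$, and let $d$ be the component of
$p'$ orthogonal to $\tilde p$. It is close to $p'-p\ne0$. We have
$\tilde p\step\tilde p+\alpha d$ for all $\alpha$, and
$\tilde p+\alpha d\step p'$ iff
$\bar\alpha-|\alpha|^2=(\|\tilde p\|^2-\ip{\tilde p}{p'})/\|d\|^2$. The right-hand
side is small, so there is a solution.
\QED

\begin{lemma}\label{le:mono}
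Let $k$ be sound for $x\ne0$. There is a nondecreasing function $g_k$ on
$(0,\|x\|^2)$ such that, for $z\in S(x)\setminus\{0,x\}$ and $s=\|z\|^2$,
\[
g_k(s-)\le\|R_zk\|^2\le g_k(s+).
\]
If $g_k$ is continuous at $s$, the map $y\mapsto R_yk$ on $S(x)$ is continuous
at~$z$.
\end{lemma}
\proof
By~(\ref{eq:pyth}) and Lemma~\ref{le:geom}(2), $0<\|z'\|<\|z\|$ implies
$\|R_{z'}k\|\le\|R_zk\|$. Choose one $z$ for each $s$ and put $g_k(s)=\|R_zk\|^2$.

Let $g_k$ be continuous at $s$ and let $\eta>0$. Choose $\varepsilon>0$ with
$g_k(s+2\varepsilon)-g_k(s-2\varepsilon)<\eta^2$, and $z\step z'$ with
$\|z'\|^2=s-\varepsilon$. For $y$ close to $z$ there is a chain
$y\step y'\step z'$. All four points have squared norms in
$[s-\varepsilon,s+\varepsilon]$, so~(\ref{eq:pyth}), applied to the three arrows,
gives $\|R_yk-R_zk\|<3\eta$.
\QED

Two more geometric facts will be needed. We write $S=S(h)$ and
$\So=S\setminus\{0,h\}$.

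\begin{lemma}\label{le:lift}
Let $h\notin a$ and $d=h-P_ah$. For small $z\in a$ the vector
\[
x=z+\alpha\bigl((\|z\|^2-\ip zh)/\|d\|^2\bigr)\,d
\]
belongs to $S$ and satisfies $P_ax=z$. It tends to $d$ as $z$ tends to $0$.
\end{lemma}
\proof
For $x=z+\alpha d$ we have
$\ip xh-\|x\|^2=\ip zh-\|z\|^2+(\bar\alpha-|\alpha|^2)\|d\|^2$.
\QED
We call $x$ the {\em lift} of $z$ over $a$. It depends continuously on $z$ and $d$.

\begin{lemma}\label{le:slice}
Let $x,y$ be linearly independent, $V=[x,y]$ and
$X=\{z\in S(x)\mid\ip zy=\lambda\}$. If a continuous function on $X$ takes each of
its values at some point of $X\cap V$, it is constant.
\end{lemma}
\proof
For real $t$, let $z_0(t,\lambda)$ be the vector of $V$ with $\ip{z_0}x=t$ and
$\ip{z_0}y=\lambda$. The points of $X$ are the vectors
\begin{equation}\label{eq:slice}
z=z_0(t,\lambda)+p,\qquad p\perp V,\qquad\|p\|^2=t-\|z_0(t,\lambda)\|^2,
\end{equation}
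and for them $t=\|z\|^2$. As $z_0$ is a nonconstant affine function of $t$, the set
$X$ is empty, a point, or a sphere of dimension at least two. It is connected and
has at most two points in $V$.
\QED

\section{Representation}
\subsection{The main theorem}
\begin{theorem}\label{the:rep}
Let $\dim\cH\ge3$, and let $(\varphi,k)$ be $1$-stable with $\|k\|=1$. There is a
unique system of weights $w$ such that, for all $a,b,c,d\in\cL$,
\begin{equation}\label{eq:main}
\ip{Q_bQ_ak}{Q_dQ_ck}=F_w\bigl(\ip{P_bP_ah}{P_dP_ch}\bigr).
\end{equation}
If $k$ presents $\cC_h$, then $w$ is nontrivial.
\end{theorem}
The proof needs six lemmas. We first remove the jumps of $g_k$. We then show that,
for small vectors, inner products in $\cK$ are a function of inner products in
$\cH$. Positivity forces that function to be a power series, and analytic
continuation along rays carries the formula to all vectors.

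Call a kernel {\em positive} iff all its finite matrices are positive
semidefinite. We use two classical results.
\begin{itemize}
\item Bernstein--Widder~\cite{W}: if $\psi$ is continuous on $(r_1^2,r_2^2)$,
where $0\le r_1<r_2$, and the kernel $\psi(rr')$ is positive on $(r_1,r_2)$, then
$\psi(s)=\int_{\bR}s^\tau\,d\sigma(\tau)$ for a positive measure $\sigma$.
Moreover, a signed measure is determined by these integrals on any open interval
where they converge absolutely.
\item The elliptical range theorem~\cite{Li}, in rank one: if $x,y\in\bC^2$ and $e$
runs over the unit vectors, then $\ip xe\ip ey$ runs over the set of $\lambda$ with
$|\lambda|+|\ip xy-\lambda|\le\|x\|\,\|y\|$.
\end{itemize}
Assume the hypotheses of the theorem. Put $g=g_k$, and $u(x)=R_xk$ for $x\in S$.
Then $u(h)=k$ and $u(x)$ is sound for $x$. By Lemma~\ref{le:basic},
\[
Q_bQ_ak=R_zu(x),\qquad\mbox{where } x=P_ah\mbox{ and }z=P_bx .
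\]

\begin{lemma}\label{le:cont}
The function $g$ is continuous, and $\|R_zu(x)\|^2=g(\|z\|^2)$ whenever $x\in S$,
$z\in S(x)$ and $0<\|z\|<1$. The map $u$ is continuous on $\So$. For $x\in\So$, the
map $z\mapsto R_zu(x)$ is continuous on $S(x)\setminus\{0\}$.
\end{lemma}
\proof
Let $x\in\So$ and $0<s<\|x\|^2$. Choose $x\step z$ in $S$ with $\|z\|^2=s$. Then
$z\in S(x)$ and $R_zu(x)=u(z)$. By Lemma~\ref{le:mono}, $g_{u(x)}$ and $g$ agree at
their common points of continuity, so they have the same one-sided limits. Hence
$\|R_zu(x)\|^2$ lies between $g(\|z\|^2-)$ and $g(\|z\|^2+)$ for all nonzero
$z\in S(x)$.

Now let $0<r,s<1$, and take $x\step y$ in $S$ with $\|x\|^2=s$ and $\|y\|^2=sr$.
The projection of $y$ on $[x]$ is $z=rx$, and $u(x)\in K_z$. Therefore
\[
\|u(y)\|^2=\ip{u(x)}{u(y)}=\ip{u(x)}{R_zu(y)}
\le\tfrac12\bigl(\|u(x)\|^2+\|R_zu(y)\|^2\bigr),
\]
which gives $2g(sr-)\le g(s+)+g(sr^2+)$. Fix $t\in(0,1)$, put $s=tr^{-3/2}$ and let
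$r$ increase to $1$. We obtain $2g(t+)\le g(t+)+g(t-)$, so $g$ is continuous at
$t$. The other claims follow from Lemma~\ref{le:mono} and, for continuity at
$z=x$, from~(\ref{eq:pyth}).
\QED

\begin{lemma}\label{le:slide}
Let $x\in S\setminus\{0\}$, $y\in\So$ and $\lambda\notin\{0,\|y\|^2\}$. Then
$\beta(z)=\ip{R_zu(x)}{u(y)}$ is constant on $X=\{z\in S(x)\mid\ip zy=\lambda\}$.
\end{lemma}
\proof
If $x=y$, then $\lambda=\|z\|^2$ and $\beta(z)=g(\lambda)$. Otherwise $x$ and $y$ are
independent. Neither $0$ nor $h$ belongs to $X$, so $\beta$ is continuous on $X$.
Let $z_1\in X$ and $W=[x,y,z_1]$. By compactness, among the points of $X\cap W$ with
$\beta(z)=\beta(z_1)$ there is one, $z$, of least norm. By Lemma~\ref{le:slice} it
suffices to show that $z\in[x,y]$.

Let $a=W\cap[x-z]^\perp$, so that $P_ax=z$. Put $y'=P_ay$ and
$z'=P_{[y']}x=P_{[y']}z$. Then $\ip{z'}y=\ip{z'}{y'}=\ip z{y'}=\lambda$. Hence
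$z'\in X\cap W$ and $[z']=[y']$. Since both $u(x)$ and $u(y)$ are sound,
\[
\beta(z)=\ip{Q_au(x)}{u(y)}=\ip{u(x)}{Q_au(y)}=\ip{u(x)}{R_{y'}u(y)}=\beta(z').
\]
As $z'$ is a projection of $z$, minimality gives $z'=z$. So $y'\in[z]$. Also
$y-y'\in[x-z]$, and therefore $y\in[x,z]$. By independence, $[x,y]=[x,z]$.
\QED

The case $x=h$ allows us to define, for $y\in\So$ and $\lambda\notin\{0,\|y\|^2\}$,
\[
f_y(\lambda)=\ip{u(z)}{u(y)}\qquad\mbox{for any }z\in S\mbox{ with }\ip zy=\lambda,
\]
whenever there is such a $z$. Taking $y\step z$, we see that
\begin{equation}\label{eq:fg}
f_y(\lambda)=g(\lambda)\qquad\mbox{for }0<\lambda<\|y\|^2 .
\end{equation}

\begin{lemma}\label{le:three}
Let $x,y\in\So$, $z\in S(x)$ and $\lambda=\ip zy\notin\{0,\|y\|^2\}$. The equality
$\ip{R_zu(x)}{u(y)}=f_y(\lambda)$ holds in each of the following cases:
\begin{enumerate}
\item $\lambda$ and $\ip xy$ are real and $0<\lambda\le\ip xy$;
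\item $(x,y,\lambda)$ is close enough to $(x_0,y_0,0)$, where $x_0,y_0\in\So$ are
fixed and $h,x_0,y_0$ are independent.
\end{enumerate}
\end{lemma}
\proof
Let $a=[h-x]^\perp$. It contains $x$ and has dimension at least two. We claim that
\[
|\lambda|+|\ip xy-\lambda|\le\|x\|\,\|P_ay\| .
\]
In case~1 this is the Cauchy--Schwarz inequality. In case~2 the inequality is strict
at $(x_0,y_0,0)$, because $P_ay\in[x]$ only if $y\in[h,x]$. It therefore holds
nearby.

By the elliptical range theorem, applied in a plane of $a$ that contains $x$ and
$P_ay$, there is a unit vector $e\in a$ such that $z'=P_{[e]}x$ satisfies
$\ip{z'}y=\lambda$. Since $z'\in S(x)$ and $z'\perp h-x$, we have $x\step z'$ in $S$,
and $R_{z'}u(x)=u(z')$. By Lemma~\ref{le:slide} we may replace $z$ by $z'$.
\QED

Let $D$ be the set of vectors $z\notin S\cup[h]$ that belong to $S(x)$ for some
$x\in S$.

\begin{lemma}\label{le:radial}
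For $z\in D$, the vector $v(z)=R_zu(x)$ is the same for all $x\in S$ with
$z\in S(x)$. Suppose moreover that $h,x,z$ are independent for one such $x$, and that
$\ip hz\notin\bR$. Then, on an open interval containing $(0,1]$, we have $tz\in D$ and
$t\mapsto v(tz)$ is real analytic. Also, $g$ is real analytic on $(0,\|z\|^2)$.
\end{lemma}
\proof
Let $e=z/\|z\|$ and $V=[h,e]$. For $r>0$, the set of $x\in S$ with $re\in S(x)$ is
$Y_r=\{x\in S\mid\ip xe=r\}$. By~(\ref{eq:slice}) its points are $x_0(t,r)+p$, where
$x_0(t,r)\in V$ is real linear in $(t,r)$, $p\perp V$, and
\[
\|p\|^2=\rho(t,r)^2:=t-\|x_0(t,r)\|^2 .
\]

We start with a local computation. Let $x_*=x_0(t_*,r_*)+p_*\in Y_{r_*}$ with
$p_*\ne0$. Then $x_*\in\So$ and $t_*>r_*^2$. For $(t,r)$ and $(t',r')$ close to
$(t_*,r_*)$, put
\[
x=x_0(t,r)+\rho(t,r)\frac{p_*}{\|p_*\|}\in Y_r,\qquad
y=x_0(t',r')+e^{i\theta}\rho(t',r')\frac{p_*}{\|p_*\|}\in Y_{r'} .
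\]
There is a small angle $\theta$ for which $\ip xy$ is real. Then $\ip xy$ and
$\|y\|^2$ are close to $t_*$, so they exceed $rr'=\ip{re}y$. By
Lemma~\ref{le:three}(1) and~(\ref{eq:fg}),
\begin{equation}\label{eq:local}
\ip{R_eu(x)}{R_eu(y)}=g(rr').
\end{equation}

For the first claim let $r=\|z\|$. Since $z\notin S$, we have $Y_r\subseteq\So$, and
$\gamma(x)=R_eu(x)$ is continuous on $Y_r$. Given $x_1\in Y_r$, let $x_*$ have the
largest norm among the points of $Y_r\cap[h,e,x_1]$ where $\gamma$ equals
$\gamma(x_1)$. Suppose $x_*\notin V$. Apply~(\ref{eq:local}) with $t=t_*$, $t'>t_*$ and
$r'=r$. We find $y\in Y_r\cap[h,e,x_1]$, of larger norm, with
\[
\ip{\gamma(x_*)}{\gamma(y)}=g(r^2)=\|\gamma(x_*)\|^2=\|\gamma(y)\|^2 .
\]
Then $\gamma(y)=\gamma(x_*)$, a contradiction. So $x_*\in V$, and $\gamma$ is constant
by Lemma~\ref{le:slice}.

For the other claims, the set of $(t,r)\in\bR^2$ with $t>\|x_0(t,r)\|^2$ is open and
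convex. It contains $(\|x\|^2,\|z\|)$, and $(t,0)$ for small $t>0$. Its projection on
the second coordinate is therefore an open interval containing $[0,\|z\|]$. For every
$r_*>0$ in this interval, $Y_{r_*}$ has a point outside $V$. Also $r_*e\notin S$,
because $\ip he\notin\bR$, and so $r_*e\in D$. By~(\ref{eq:local}),
$\ip{v(re)}{v(r'e)}=g(rr')$ for all $r,r'$ near $r_*$. By the Bernstein--Widder theorem,
$g(s)=\int s^\tau d\sigma(\tau)$ near $r_*^2$. Hence, near $r_*$, $v(re)$ is the image
of the function $\tau\mapsto r^\tau$ of $L^2(\sigma)$ under a fixed linear isometry.
Both $g$ and $r\mapsto v(re)$ are thus analytic.
\QED

Fix $y_*\in\So$ and put $f=f_{y_*}$. By lifting $\bar\lambda y_*/\|y_*\|^2$ over
$[y_*]$, we see that $f$ is defined and continuous for small $\lambda\ne0$.

\begin{lemma}\label{le:germ}
Let $e,e'$ be non-orthogonal vectors, neither of them orthogonal to $h$, with
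$h\notin[e,e']$. All sufficiently small nonzero $z\in[e]$ and $z'\in[e']$ belong to
$D$ and satisfy $\ip{v(z)}{v(z')}=f(\ip z{z'})$.
\end{lemma}
\proof
We first show that, for any $y_0\in\So$, $f_y(\lambda)=f(\lambda)$ when $y\in S$ is
close to $y_0$ and $\lambda\ne0$ is small. Choose $y_1\in\So$ outside
$[h,y_0]\cup[h,y_*]$. The plane $[y,y_1]$ contains a small vector whose inner products
with $y$ and with $y_1$ both equal $\lambda$. Its lift $x$ over that plane is close to
$h-P_{[y_0,y_1]}h\in\So$. Then
\[
f_y(\lambda)=\ip{u(x)}{u(y)}=\overline{f_x(\bar\lambda)}
=\ip{u(x)}{u(y_1)}=f_{y_1}(\lambda).
\]
The same argument, with $y_*$ in place of $y_0$, gives $f_{y_1}(\lambda)=f(\lambda)$.

Now let $a=[e,e']$ and $y_0=h-P_ah$, a point of $\So\cap[e]^\perp$. Project $h$ on a
line of $[e]^\perp$ close to $[y_0]$ but distinct from it, to get
$x_0\in\So\cap[e]^\perp$. Since $h\notin[e]^\perp$, the vectors $h,x_0,y_0$ are
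independent. Let $x$ be the lift of $z$ over $[x_0]^\perp$ and $y$ the lift of $z'$
over $a$. They are close to $x_0$ and $y_0$. Small nonzero vectors of $[e]$ and $[e']$
are outside $S\cup[h]$, so $z,z'\in D$. As $K_z\subseteq\varphi(a)$,
\[
\ip{v(z)}{v(z')}=\ip{R_zu(x)}{Q_au(y)}=\ip{R_zu(x)}{u(y)} .
\]
By Lemma~\ref{le:three}(2) this is $f_y(\ip zy)=f(\ip z{z'})$.
\QED

\begin{lemma}\label{le:series}
There are $w_{mn}\ge0$ such that $f(\lambda)=\sum w_{mn}\lambda^m\bar\lambda^n$ for
all small $\lambda\ne0$.
\end{lemma}
\proof
Take orthonormal $h,e_2,e_3$ and put $e_1=(h+e_3)/\sqrt2$. Lemma~\ref{le:germ} applies
to any two of the vectors $e_1+\zeta e_2$, $|\zeta|<1$. Given $\zeta_1,\ldots,\zeta_N$,
put $\lambda_{\mu\nu}=1+\bar\zeta_\mu\zeta_\nu$. By that lemma,
$f(\bar\xi\xi'\lambda_{\mu\nu})$ is a positive kernel in $(\xi,\mu)$ and $(\xi',\nu)$,
for small nonzero $\xi,\xi'\in\bC$. For an integer $q$ let
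\[
f^{(q)}(s)=\frac1{2\pi}\int_0^{2\pi}f(se^{i\theta})e^{-iq\theta}\,d\theta .
\]
Integrating over the arguments of $\xi$ and $\xi'$, we find that
\begin{equation}\label{eq:kernel}
f^{(q)}(rr'|\lambda_{\mu\nu}|)\,(\lambda_{\mu\nu}/|\lambda_{\mu\nu}|)^q
\end{equation}
is a positive kernel in $(r,\mu)$ and $(r',\nu)$, for small $r,r'>0$. The case $N=1$,
$\zeta_1=0$ gives $f^{(q)}(s)=\int s^\tau d\sigma_q(\tau)$ with $\sigma_q$ positive, on
an interval $(0,s_0)$ that does not depend on $q$.

For complex numbers $c_1,\ldots,c_N$, consider the real continuous function
\[
\Theta(\tau)=\sum_{\mu,\nu}\bar c_\mu c_\nu\,|\lambda_{\mu\nu}|^\tau
(\lambda_{\mu\nu}/|\lambda_{\mu\nu}|)^q .
\]
By~(\ref{eq:kernel}), the kernel $\int(rr')^\tau\Theta(\tau)\,d\sigma_q(\tau)$ is
positive for small $r,r'$. By the Bernstein--Widder theorem and uniqueness,
$\Theta\,d\sigma_q$ is a positive measure. So $\Theta\ge0$ on the support of
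$\sigma_q$.

Fix $\tau$ in this support, and put $m=(\tau+q)/2$ and $n=(\tau-q)/2$. We have shown
that
\[
M(\zeta,\zeta')=(1+\bar\zeta\zeta')^m(1+\zeta\bar\zeta')^n ,
\]
with principal branches, is a positive kernel on the unit disc. Derivatives are limits
of linear combinations of values. Hence, for every $j$,
\[
\partial_{\bar\zeta}^j\partial_{\zeta'}^jM(0,0)=j!^2\binom mj\ge0,\qquad
\partial_{\zeta}^j\partial_{\bar\zeta'}^jM(0,0)=j!^2\binom nj\ge0 .
\]
This forces $m$ and $n$ to be nonnegative integers. Therefore
$f^{(q)}(s)=\sum_{m-n=q}w_{mn}s^{m+n}$ with $w_{mn}\ge0$. Finally, a continuous function
on the circle with nonnegative Fourier coefficients is the sum of its absolutely
convergent Fourier series.
\QED

We can now prove Theorem~\ref{the:rep}.
\proof
Let $x,x'\in\So$. Call a pair of nonzero vectors $z\in S(x)$, $z'\in S(x')$
{\em generic} iff each of the triples $(h,x,z)$, $(h,x',z')$, $(h,z,z')$ is
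independent, $\ip hz$ and $\ip h{z'}$ are not real, and $\ip z{z'}\ne0$. In the
coordinates of Lemma~\ref{le:geom}, each condition fails only on a closed nowhere dense
set. So generic pairs are dense. In particular, Lemma~\ref{le:radial} applies to vectors
of norm arbitrarily close to $1$, and $g$ is analytic on $(0,1)$.

Let $F(\lambda)=\sum w_{mn}\lambda^m\bar\lambda^n$ be the series of
Lemma~\ref{le:series}. By~(\ref{eq:fg}), $g(s)=F(s)$ for small $s>0$. By Pringsheim's
theorem, a power series with nonnegative coefficients and finite radius of convergence
is singular at the positive end of its interval of convergence. Hence $F(s)$ converges,
and equals $g(s)$, on all of $(0,1)$. As $g\le1$, we have $\sum w_{mn}\le1$. Put
$w_\infty=1-\sum w_{mn}$. Then $F_w(1)=1$, and $F_w=F$ elsewhere.

For a generic pair, $\ip{v(tz)}{v(tz')}$ and $F(t^2\ip z{z'})$ are analytic in
$t\in(0,1]$. They agree for small $t$, by Lemma~\ref{le:germ}, and so at $t=1$. By
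density and Lemma~\ref{le:cont},
\begin{equation}\label{eq:all}
\ip{R_zu(x)}{R_{z'}u(x')}=F(\ip z{z'})
\end{equation}
for all nonzero $z\in S(x)$ and $z'\in S(x')$. This proves~(\ref{eq:main}) when
$z=P_bP_ah$ and $z'=P_dP_ch$ are both different from $0$ and $h$. Indeed, if $P_ah=h$,
then $Q_bQ_ak=u(z)=R_zu(z)$ and we may take $x=z$; the same applies to $z'$.

If $z=0$, then $Q_bQ_ak$ is $k_0=R_0k$. This vector is fixed by every $Q_c$, so the
left-hand side of~(\ref{eq:main}) is $\|k_0\|^2$. Take $x\in\So$ and $y=h-x$, which is
in $\So$ and orthogonal to $x$. By~(\ref{eq:all}),
\[
F(0)=\ip{u(x)}{u(y)}=\ip{Q_{[y]}u(x)}{u(y)}=\ip{k_0}{u(y)}=\|k_0\|^2 ,
\]
as required. If $z=h$, then $Q_bQ_ak=k$. The cases $z'=0$ and $z'=h$ are clear.
Otherwise we may assume by continuity that $z'\notin[h]$, and the cases already treated
give
\[
\ip k{R_{z'}u(x')}=\ip{Q_{[z']}k}{R_{z'}u(x')}=F(\ip{P_{[z']}h}{z'})=F(\ip h{z'}).
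\]

The numbers $\ip x{y_*}$, $x\in S$, fill a disc around $0$, so the weights are unique.
If they are trivial, (\ref{eq:main}) gives $u(x)=k_0$ for $x\in\So$. Then
$\cC^{\varphi}_k([x])=\cL$, and $k$ does not present $\cC_h$.
\QED

\subsection{Consequences}
By Theorem~\ref{the:rep}, a sequence of one or two outcomes that has probability $p$ in
$\cH$ has probability $F_w(p)$ in $\cK$. This is a mixture of the powers $p^N$,
$N=0,1,\ldots,\infty$. For instance, $p^{3/2}$ is impossible. The Born probabilities are
singled out as the largest ones.

\begin{corollary}\label{co:born}
Under the hypotheses of Theorem~\ref{the:rep}, assume $Q_{\{0\}}k=0$. Then
$\|Q_bQ_ak\|\le\|P_bP_ah\|$ for all $a,b$. If
$\|Q_ck\|^2+\|Q_{c^\perp}k\|^2=1$ for a single $c$ with $0<\|P_ch\|<1$, then equality
holds for all $a,b$.
\end{corollary}
\proof
We have $w_{00}=0$, so $F_w(p)\le p$ on $[0,1]$. If $F_w(p)+F_w(1-p)=1$ for one
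$p\in(0,1)$, then $F_w(p)=p$, which forces $w_{10}+w_{01}=1$.
\QED

One more measurement determines the projections.

\begin{theorem}\label{the:unitary}
Let $\dim\cH\ge3$, and let $(\varphi,k)$ be $2$-stable with $\|k\|=1$ and with weights
$w$. Let $\cF_w$ be the closed span of the vectors $\widehat{P_bP_ah}$. It is invariant
under all the projections $P_{\Gamma(c)}$, and there is a linear isometry
$J:\cF_w\to\cK$ such that
\[
J\widehat h=k,\qquad Q_cJ=JP_{\Gamma(c)}\quad\mbox{for all }c\in\cL .
\]
In particular, $(\varphi,k)$ is $j$-stable for all $j$.
\end{theorem}
\proof
By~(\ref{eq:fock}) and~(\ref{eq:main}), $J\widehat{P_bP_ah}=Q_bQ_ak$ defines an isometry.
Let $z=P_bP_ah$ and $l=J\widehat z$. The vector $l$ is sound for $z$. By
Lemma~\ref{le:basic} it suffices to show that $\widehat y\in\cF_w$ and
$R_yl=J\widehat y$ for every $y\in S(z)$. This is clear if $z\in\{0,h\}$ or
$y\in\{0,z\}$.

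Otherwise write $l=R_zu(x)$ with $x\in\So$. Whenever $z\step z'$ in $S(x)$, we have
$R_{z'}l=R_{z'}u(x)$. As in the proof of Lemma~\ref{le:cont}, it follows that $g_l=g$ on
$(0,\|z\|^2)$. So $\|R_yl\|^2=g(\|y\|^2)$, and $R_yl$ is continuous in $y$. We may
therefore assume $y\notin[h]$.

By Lemma~\ref{le:lift}, all small multiples $\xi y$ are of the form $P_bP_ah$. Hence
$\widehat{\xi y}\in\cF_w$ and $J\widehat{\xi y}\in K_y$. A vector orthogonal to all these
$\widehat{\xi y}$ is orthogonal to every coefficient of their expansion in $\xi$ and
$\bar\xi$, and so to $\widehat y$. Therefore $\widehat y\in\cF_w$ and
$J\widehat y\in K_y$. Now
\[
\ip{J\widehat y}{R_yl}=\ip{\widehat y}{\widehat z}=g(\|y\|^2)
=\|J\widehat y\|^2=\|R_yl\|^2 ,
\]
and the two vectors are equal. The last claim follows from Theorem~\ref{the:sound}.
\QED

Neither the measurement nor the third dimension can be spared in
Theorem~\ref{the:rep}.

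\begin{example}\label{ex:static}\rm
Let $T$ fix $h$ and halve the vectors orthogonal to $h$. Put $\cK=\cH$, $k=h$ and
$\varphi(a)=Ta$. This preserves intersections. If $a\perp h$, then $Ta=a$. Otherwise
$P_ah$ is a nonzero multiple of the point $h+p$ of $a$ with $p\perp h$ and $\|p\|$ least,
and the corresponding point of $Ta$ is $h+p/2$. Hence $k$ presents $\cC_h$. But a
probability $s$ becomes $4s/(1+3s)$, which exceeds $s$ for $0<s<1$, although
$Q_{\{0\}}k=0$. So~(\ref{eq:main}) fails.
\end{example}

\begin{example}\label{ex:two}\rm
Let $\dim\cH=2$ and $\cK=\cH\otimes\bC^2$. For each line $a$ choose an arbitrary
$\theta_a\in[0,\pi/2)$, with $\theta_{[h]}=0$, and let
$m_a=(\cos\theta_a,\sin\theta_a)$. Put $\varphi(a)=a\otimes m_a$,
$\varphi(\{0\})=\{0\}$, $\varphi(\cH)=\cK$ and $k=h\otimes m_{[h]}$. For lines $a,b$ and
$x\in a$, the vector $Q_b(x\otimes m_a)$ is a nonzero multiple of $P_bx\otimes m_b$. So,
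after any sequence of measurements, the state in $\cK$ presents the logic of the state in
$\cH$. Yet the probability of a line $a$ is $\|P_ah\|^2\cos^2\theta_a$, which need not be
a function of $\|P_ah\|$.
\end{example}

\subsection{Connection with previous work}
That measurements act on states, and so revise their consequence relations, is the view
taken in~\cite{EG} and axiomatized in~\cite{LEG}. Stability asks a presentation to respect
this action.

Gleason's theorem~\cite{G} obtains the Born rule, from dimension three on, by assuming
additivity over orthogonal subspaces. Tensor powers are not additive, and we make no such
assumption. Lemma~\ref{le:geom}(2) is, however, a form of Piron's geometric lemma, which
is used in the elementary proof of that theorem~\cite{CKM}. Theorems of the type of
Wigner's, from Uhlhorn~\cite{U} to Chirvasitu~\cite{Ch}, concern maps that send lines to
lines and preserve orthogonality or some lattice operations. They conclude that the map is
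semilinear, which here would mean a single copy.

Tensor powers appear in the classification of alternatives to the Born rule by Galley and
Masanes~\cite{GM}. There they come from unitary symmetry and a finite-dimensional space of
mixed states. Neither is assumed here.

The series $\sum w_{mn}\lambda^m\bar\lambda^n$ are those of Herz~\cite{H}.
Pinkus~\cite{P} showed that they give all the positive kernels $f(\ip xy)$ on a complex
space of dimension at least three. In our setting most of the work is to show that there is
a kernel of this form at all. Its positivity is then known only near $0$, on finitely many
lines at a time, so we proved the variant needed, Lemma~\ref{le:series}, directly.

\section{Open Question}
Example~\ref{ex:static} shows that $\cC_h$ has presentations that are not $1$-stable. By
Lemma~\ref{le:mono}, their probabilities are a monotone function of the Born probabilities,
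outside a countable set of values. Which monotone functions occur?

\section{Connectives}
Let $\cL'\supseteq\cL$, and let $\cC'$ be an operation on $\cL'$ that satisfies Inclusion
and Cumulativity. Call it an {\em extension} of $\cC_h$ iff
\[
\cC'(A)\cap\cL=\cC_h(A)\ \mbox{ for all }A\subseteq\cL,
\qquad\mbox{and}\qquad\cC'(\cL)=\cL' .
\]
By Cumulativity, the second condition means that inconsistent sets remain inconsistent.
Call $\cC'$ {\em observable} iff it is defined by~(\ref{eq:def}) from some vector $k$ and
some map $\varphi$ on $\cL'$, in any Hilbert space. No stability is assumed. An observable
operation satisfies Loop~\cite[Theorem 9]{L}. In particular, writing $a\NI b$ for
$b\in\cC'(a)$, all the members of a cycle $a_1\NI a_2\NI\cdots\NI a_1$ have the same
consequences.

Following~\cite{L}, a negation or a disjunction on $\cL'$ is {\em proper} iff it satisfies
the corresponding two rules:
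\begin{itemize}
\item {\bf $\neg$-R1} \ $\cC'(A,a,\neg a)=\cL'$;
\item {\bf $\neg$-R2} \ if $\cC'(A,\neg a)=\cL'$, then $a\in\cC'(A)$;
\item {\bf $\vee$-R1} \ if $a\in\cC'(A)$, then $a\vee b$ and $b\vee a$ are in $\cC'(A)$;
\item {\bf $\vee$-R2} \ $\cC'(A,a)\cap\cC'(A,b)\subseteq\cC'(A,a\vee b)$.
\end{itemize}
Each of the two connectives exists in some extension. For negation this is the construction
of~\cite[Theorem 6]{L}. For disjunction, let $\cL'$ consist of the finite unions of closed
subspaces, with union as $\vee$. The intersection of a set $A$ of formulas is weakly closed
and contains $0$, so it has points nearest to $h$. Let $\cC'(A)$ be the set of formulas that
contain all these points. The required properties are immediate.

\begin{theorem}\label{the:conn}
If $\dim\cH\ge3$, no observable extension of $\cC_h$ has a proper negation, and none has a
proper disjunction.
\end{theorem}
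In an observable extension, $k$ is sound for $h$ under the restriction of $\varphi$ to
$\cL$. So Section~\ref{sec:static} applies. Put $u(x)=R_xk=Q_{[x]}k$ for $x\in S$, and fix a
point of continuity $s$ of $g_k$. We treat the two connectives in turn.

\subsection{Negation}
\proof
Take $x\in S$ with $\|x\|^2=s$, and let $a=[x]$. Let $y\in S\setminus\{0,x\}$ and $b=[y]$.
Since $a\cap b=\{0\}$, the set $\{a,b\}$ is inconsistent. By Cumulativity, so are its
supersets. By $\neg$-R1, $\{b,\neg\neg a,\neg a\}$ is inconsistent, and by $\neg$-R2,
$a\in\cC'(b,\neg\neg a)$. Hence
\[
\cC'(b,\neg\neg a)=\cC'(b,\neg\neg a,a)=\cL',
\]
and $\neg$-R2 gives $b\NI\neg a$. This says that $u(y)\in\varphi(\neg a)$.

Let $y$ tend to $x$. By Lemma~\ref{le:mono}, $u(x)\in\varphi(\neg a)$, that is,
$a\NI\neg a$. Then $\cC'(a)=\cC'(a,\neg a)=\cL'$. But $\{0\}\notin\cC_h(a)$.
\QED

\subsection{Disjunction}
\proof
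Write $a\prec b$ iff $a\vee b\NI a$. As for preferential relations in~\cite{KLM}, $\prec$ is
transitive. Indeed, if $a\prec b\prec c$, the two rules give the cycle
\[
a\NI a\vee c\NI a\vee(b\vee c)\NI a\vee b\NI a ,
\]
and Loop gives $a\prec c$. If $x\step y$ in $S$, the projection of $h$ on $[x,y]$ is $x$. The
cycle $[x]\NI[x]\vee[y]\NI[x,y]\NI[x]$ then shows that $[x]\prec[y]$. By
Lemma~\ref{le:geom}(2), $[x]\prec[y]$ whenever $x,y\in S$ and $0<\|y\|<\|x\|$.

For such $x$ and $y$, let $d=[x]\vee[y]$. We have $d\NI[x]\NI d$, so $Q_dk$ and $u(x)$ are
both the projection of $k$ on $\varphi(d)\cap\varphi([x])$. By $\vee$-R1,
$u(y)\in\varphi(d)$. Therefore
\[
\|u(x)-u(y)\|^2=\|u(x)\|^2-\|u(y)\|^2 .
\]
Take distinct $y,y'\in S$ of squared norm $s$, and let $\|x\|^2$ decrease to $s$. By
Lemma~\ref{le:mono}, $u(x)$ tends to both $u(y)$ and $u(y')$. So $u(y)=u(y')$ and
$[y]\NI[y']$, although $[y']\notin\cC_h([y])$.
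\QED

\subsection{Dimension two}
\begin{example}\label{ex:twoconn}\rm
For $\dim\cH=2$ there is an observable extension with a proper negation and a proper
disjunction. Let $\cL'$ be the closure of $\cL$ under $\wedge$, $\neg$ and $\vee$. Take as
models the lines not orthogonal to $h$, and one more model $*$. A line satisfies the
subspaces that contain it, $*$ satisfies only $\cH$, and the connectives are classical. The
set of models of a formula is finite and omits $*$, or is the complement of such a set. So
each set $Y={\rm Mod}(A)$ is finite or contains $*$.

Let $X$ be the set of models other than $[h]$ and $*$. Let $\cK$ have the orthonormal basis
$k$, $e$, $e_r$ $(r\in X)$, and put
\[
u_{[h]}=k,\qquad u_*=k+e,\qquad u_r=k+e+e_r .
\]
Let $\Phi(Y)$ be the closed span of the $u_m$, $m\in Y$, and let
$\varphi(a)=\Phi({\rm Mod}(a))$. A vector $\beta k+\gamma e+\sum c_re_r$ is in $\Phi(Y)$ iff
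three conditions hold: $c_r=0$ for $r\notin Y$; $\beta=\gamma$ if $[h]\notin Y$; and
$\gamma=\sum c_r$ if $*\notin Y$. Hence
$\bigcap_{a\in A}\varphi(a)=\Phi({\rm Mod}(A))$.

The projection of $k$ on $\Phi(Y)$ is $k$ if $[h]\in Y$. Failing that, it is $u_*/2$ if
$*\in Y$, and otherwise $\sum_{r\in Y}u_r/(2|Y|+1)$. So $\cC'(A)$ consists of the formulas
true in the best models of $A$, where $[h]$ is ranked first, $*$ second and all of $X$ last.
This operation extends $\cC_h$ and satisfies the four rules.
\end{example}

\section{Conclusions}
From dimension three on, the certain predictions of a complex quantum system, followed through
one measurement, fix its probabilities up to the distribution of a number of copies. The
exponents are integers because the presenting inner product is positive. The classical
connectives meet a simpler obstruction, which is already present without stability. In any
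presentation the projected state varies continuously, outside countably many values of the
probability, and neither a proper negation nor a proper disjunction is compatible with this.
Both can be added to the logic, but not as observables in an extension that preserves
inconsistency.

\end{document}
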